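# A short convergence proof of a linesearch method for equilibrium problems and an infinite family of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary convergence proof for the linesearch method of Anh and Thanh, which seeks a solution of a pseudomonotone equilibrium problem in $\mathbb R^s$ that is fixed by each of the nonexpansive mappings $S_1,S_2,\dots$. Their theorem is false as printed. Its statement omits a hypothesis introduced inside their proof, namely that $S_k$ converges pointwise to a mapping whose fixed points are exactly the common fixed points. We prove the entire conclusion under their listed assumptions and a weaker form of this hypothesis. The proof needs no case distinction on the stepsizes and no auxiliary convergence lemma. Under the listed assumptions alone, every cluster point still solves the equilibrium problem, but the iterates may diverge.

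**AMS 2010 Mathematics subject classification:** 65K10, 65K15, 90C25, 90C33.

**Keywords.** Equilibrium problem, pseudomonotone bifunction, nonexpansive mappings, Armijo linesearch, Fejér monotonicity.

## 1 Introduction

Throughout, $C\subseteq\mathbb R^s$ is nonempty, closed and convex, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The bifunction $f$ is *pseudomonotone* if $f(y,x)\le 0$ whenever $f(x,y)\ge0$. The solution set of the associated equilibrium problem is
$$Sol(f,C)=\{x\in C:\ f(x,y)\ge 0\ \text{ for all } y\in C\}.$$
A mapping $S:C\to C$ is *nonexpansive* if it is 1-Lipschitz, and $Fix(S)$ is its fixed point set. Given mappings $S_1,S_2,\dots$ of $C$ into itself, Anh and Thanh [2] study the problem
$$\text{Find } x^*\in\Omega:=\bigcap_{i=1}^\infty Fix(S_i)\cap Sol(f,C)\tag{1.1}$$
under five assumptions:

- $A_1$. $f$ is pseudomonotone and continuous on $C\times C$.
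- $A_2$. $\Omega\neq\emptyset$.
- $A_3$. For every $x\in C$, the function $f(x,\cdot)$ is convex and subdifferentiable on $C$.
- $A_4$. Every sequence $g^k\in\partial_2f(q^k,q^k)$ with $\{q^k\}\subset C$ bounded is itself bounded.
- $A_5$. Every $S_k$ is nonexpansive.

All we use about $\partial_2f(x,x)$ is that it is a nonempty set of vectors $g$ satisfying
$$f(x,y)\ge\langle g,y-x\rangle,\qquad\forall y\in C.\tag{1.2}$$
It may therefore be the subdifferential relative to $C$, that of a convex extension, or a prescribed selection.

The main result of [2], Theorem 3.1 there, asserts that under $A_1$–$A_5$ the sequences of Algorithm 2.1 below converge to a point of $\Omega$. **As printed, this assertion is false** (Example 3.2). Step 9 of the proof in [2] introduces, at formula (3.25), one more hypothesis:

- $B$. The limit $S(x)=\lim_kS_k(x)$ exists for all $x\in C$, and $Fix(S)=\bigcap_iFix(S_i)$.

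We prove the whole conclusion of that theorem, for the same algorithm and parameters, with $B$ replaced by the following condition.

- $A_6$. If $x\in C$ and $\liminf_k\|S_k(x)-x\|=0$, then $x\in\bigcap_iFix(S_i)$.

Condition $B$ implies $A_6$, because it gives $\|S_k(x)-x\|\to\|S(x)-x\|$. The converse fails for $S_k(x)=(-1)^kx/2$ on $\mathbb R$. Condition $A_6$ is a pointwise form of condition (Z) of Aoyama, Kohsaka and Takahashi [4].

The method descends from the hyperplane projection methods of Iusem and Svaiter [8] and of Solodov and Svaiter [12], and its linesearch goes back to Quoc, Muu and Nguyen [11]. A related scheme for finitely many strict pseudocontractions appears in [1]. The proof in [2] has ten steps. It rewrites the projection as a composition of two projections, tracks the indices with nonzero residual, and quotes two convergence lemmas. It also argues separately according to whether the stepsizes tend to zero. The later analysis of Deng, Hu and Fang [7], for another algorithm with the same linesearch and half-spaces, retains these two cases and extracts successive subsequences.

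Our proof avoids all of this. The last trial point rejected by the linesearch approaches the current iterate *whatever the stepsizes do*. This yields one inequality, (3.6), valid for all $k$, which shows both that the residuals vanish and that the cluster points are equilibria.

The individual tools are known. Step 1 below is the usual Fejér argument [5], and Step 2 is a form of the standard separation estimate (compare [12] and [7, (22)–(29)]). Testing the last rejected point is customary for Armijo rules, and uniform continuity is used to analyze backtracking in [9], for example. The end of Step 3 is the auxiliary problem principle [10]. Our contribution is the short route through (3.6), together with the corrected statement.

Section 2 contains the algorithm and some elementary facts. Section 3 proves the convergence theorem and examines the role of $A_6$. Section 4 treats variational inequalities.

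## 2 Preliminaries

We write $Pr_K$ for the metric projection onto a nonempty closed convex set $K$. Here is the method of [2], with the iterations numbered from $1$ to match the mappings.

**Algorithm 2.1.** Fix $x^1\in C$, $\gamma\in(0,1)$, $0<\sigma<\beta/2$ and $\{\alpha_k\}\subset[a,b]\subset(0,1)$. For $k=1,2,\dots$, carry out three stages.

*Stage 1.* Set
$$y^k=\operatorname{argmin}\Big\{f(x^k,y)+\frac\beta2\|y-x^k\|^2:\ y\in C\Big\},\qquad r^k=x^k-y^k.$$

*Stage 2.* Let $m_k$ be the least positive integer $m$ with
$$f(x^k-\gamma^mr^k,y^k)\le-\sigma\|r^k\|^2.\tag{2.1}$$
Put $z^k=x^k-\gamma^{m_k}r^k$, pick $v^k\in\partial_2f(z^k,z^k)$, and set
$$H_k=\{x\in\mathbb R^s:\langle v^k,x-z^k\rangle\le0\},\qquad w^k=Pr_{C\cap H_k}(x^k).$$

*Stage 3.* Set $x^{k+1}=\alpha_kw^k+(1-\alpha_k)S_k(w^k)$.

In [2], Stage 2 is skipped when $r^k=0$, and $w^k=x^k$ is taken. The iterates are the same: if $r^k=0$, Stage 2 gives $m_k=1$ and $z^k=x^k\in H_k$, hence $w^k=x^k$.

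We use two textbook facts (see [5]). For $x,y\in\mathbb R^s$, $\lambda\in[0,1]$ and $p\in K$,
$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2,\tag{2.2}$$
$$\|Pr_K(x)-p\|^2\le\|x-p\|^2-\|x-Pr_K(x)\|^2.\tag{2.3}$$
The next lemma is also well known. It serves only to give a meaning to $Pr_\Omega$.

**Lemma 2.2.** *Under $A_1$, $A_3$ and $A_5$, the set $\Omega$ is closed and convex.*

**Proof.** The fixed point set of a nonexpansive mapping on $C$ is closed and convex [5, Chapter 4]. So is $D=\{p\in C: f(y,p)\le0\ \ \forall y\in C\}$, which contains $Sol(f,C)$ by pseudomonotonicity. Conversely, take $p\in D$, $y\in C$ and $q=p+\lambda(y-p)$ with $0<\lambda<1$. Convexity gives $0=f(q,q)\le\lambda f(q,y)$, and letting $\lambda\downarrow0$ gives $f(p,y)\ge0$. Hence $D=Sol(f,C)$. ∎

## 3 Convergence Results

**Theorem 3.1.** *Suppose that $A_1$–$A_5$ hold. Then Algorithm 2.1 is well defined and has the following properties.*

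*(i) The sequence $\{x^k\}$ is bounded, $x^k-y^k\to0$ and $x^k-w^k\to0$. Every cluster point of $\{x^k\}$ lies in $Sol(f,C)$.*

*(ii) If $A_6$ also holds, and in particular if $B$ holds, then $\{x^k\}$, $\{y^k\}$ and $\{w^k\}$ converge to one point $x^*\in\Omega$, and*
$$x^*=\lim_{k\to\infty}Pr_\Omega(x^k).$$

**Proof.** There are four steps, of which only the last uses $A_6$.

**Step 1.** *The algorithm is well defined, $\|x^k-p\|$ is nonincreasing for each $p\in\Omega$, and $x^k-w^k\to0$, $w^k-S_k(w^k)\to0$.*

*Proof of Step 1.* Let $x^k\in C$. The objective in Stage 1 is continuous, strongly convex and, by (1.2), coercive. It thus has a unique minimizer $y^k$, and
$$f(x^k,y^k)+\frac\beta2\|r^k\|^2\le f(x^k,y)+\frac\beta2\|y-x^k\|^2,\qquad\forall y\in C.\tag{3.1}$$
The choice $y=x^k$ gives
$$f(x^k,y^k)\le-\frac\beta2\|r^k\|^2.\tag{3.2}$$
Since $\sigma<\beta/2$ and $f$ is continuous, (2.1) holds for all large $m$; this is trivial if $r^k=0$.

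For $p\in\Omega$, (1.2) and pseudomonotonicity give $\langle v^k,p-z^k\rangle\le f(z^k,p)\le0$. Hence $p\in C\cap H_k$, so $w^k$ exists and $x^{k+1}\in C$. Using (2.2) together with $\|S_k(w^k)-p\|\le\|w^k-p\|$, and then (2.3), we get
$$\begin{aligned}\|x^{k+1}-p\|^2&\le\|w^k-p\|^2-a(1-b)\|w^k-S_k(w^k)\|^2\\&\le\|x^k-p\|^2-\|x^k-w^k\|^2-a(1-b)\|w^k-S_k(w^k)\|^2.\end{aligned}\tag{3.3}$$
This proves the monotonicity, and summing over $k$ proves the two limits.

**Step 2.** *The sequences $\{x^k\}$ and $\{y^k\}$ are bounded, and $x^k-z^k\to0$.*

*Proof of Step 2.* By Step 1, $\{x^k\}$ is bounded. Pick $g^k\in\partial_2f(x^k,x^k)$. From (3.2) and (1.2) we have $\frac\beta2\|r^k\|^2\le\langle g^k,r^k\rangle$, so $\{r^k\}$ is bounded by $A_4$. Then $\{y^k\}$ and $\{z^k\}$ are bounded, and $A_4$ gives a constant $M\ge\sup_k\|v^k\|$.

Write $t_k=\gamma^{m_k}\in(0,1)$, so that $x^k-z^k=t_kr^k$ and $z^k-y^k=(1-t_k)r^k$. By (2.1) and (1.2),
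$$\sigma\|r^k\|^2\le-f(z^k,y^k)\le(1-t_k)\langle v^k,r^k\rangle,$$
and therefore $\sigma\|r^k\|^2\le\langle v^k,r^k\rangle$. Since $t_k^2\le t_k$ and $w^k\in H_k$, it follows that
$$\sigma\|x^k-z^k\|^2\le\langle v^k,x^k-z^k\rangle\le\langle v^k,x^k-w^k\rangle\le M\|x^k-w^k\|\to0.\tag{3.4}$$

**Step 3.** *We have $r^k\to0$, and every cluster point $\bar x$ of $\{x^k\}$ lies in $Sol(f,C)$.*

*Proof of Step 3.* Let $u^k=x^k-\gamma^{m_k-1}r^k$, a point of the segment $[x^k,y^k]$. Either $u^k$ was rejected by the linesearch, or $u^k=y^k$ and $f(u^k,y^k)=0$. Thus, for every $k$,
$$f(u^k,y^k)\ge-\sigma\|r^k\|^2.\tag{3.5}$$
By Step 2, $x^k-u^k=(x^k-z^k)/\gamma\to0$. As $f$ is uniformly continuous on bounded subsets of $C\times C$,
$$\varepsilon_k:=f(u^k,y^k)-f(x^k,y^k)\to0.$$
Combining (3.1) with (3.5) yields
$$\boxed{\ \Big(\frac\beta2-\sigma\Big)\|r^k\|^2\le f(x^k,y)+\frac\beta2\|y-x^k\|^2+\varepsilon_k,\qquad\forall y\in C.\ }\tag{3.6}$$
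Taking $y=x^k$ shows that $r^k\to0$. Keeping $y$ fixed instead, and letting $x^k$ tend to $\bar x$ along a subsequence, we obtain
$$0\le f(\bar x,y)+\frac\beta2\|y-\bar x\|^2,\qquad\forall y\in C.$$
Apply this at $\bar x+\lambda(y-\bar x)$ with $0<\lambda<1$. By convexity, $0\le\lambda f(\bar x,y)+\frac\beta2\lambda^2\|y-\bar x\|^2$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $f(\bar x,y)\ge0$. This completes (i).

**Step 4.** *Assertion (ii) holds.*

*Proof of Step 4.* Let $x^*$ be the limit of a convergent subsequence of $\{x^k\}$. Along that subsequence, $A_5$ and Step 1 give
$$\|S_k(x^*)-x^*\|\le2\|w^k-x^*\|+\|S_k(w^k)-w^k\|\to0.$$
By $A_6$ and Step 3, $x^*\in\Omega$. The sequence $\|x^k-x^*\|$ is then nonincreasing and has a subsequence tending to $0$, so $x^k\to x^*$. By (i), $y^k\to x^*$ and $w^k\to x^*$. Finally,
$$\|Pr_\Omega(x^k)-x^k\|\le\|x^*-x^k\|\to0.\qquad ∎$$

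The rest of this section concerns the role of $A_6$. When $f=0$, the algorithm has $y^k=w^k=x^k$, and only Stage 3 moves the iterate.

**Example 3.2.** *Part (ii) fails under $A_1$–$A_5$ alone.* Let $f=0$, $\alpha_k=1/2$ and $x^1=1$. In both examples below, $A_1$–$A_5$ hold and $\Omega=\{0\}$.

(a) On $C=\mathbb R$, take $S_1=0$ and let $S_k$ be the identity for $k\ge2$. Then $x^k=1/2\notin\Omega$ for all $k\ge2$.

(b) On $C=\mathbb R^2$, identified with $\mathbb C$, take the rotations $S_k(x)=e^{2\mathrm i/k}x$. Then $x^{k+1}=\cos(1/k)\,e^{\mathrm i/k}x^k$. The moduli decrease to $\prod_k\cos(1/k)>0$, while the arguments increase to infinity by increments tending to $0$. The cluster points fill a circle, so $\{x^k\}$ diverges. This happens although each $S_k$ has fixed point set $\{0\}$ and $\{S_k\}$ converges pointwise.

**Remark 3.3.** Given $A_1$–$A_5$, condition $A_6$ is exactly what makes the iterates converge to a point of $\Omega$ for every admissible $f$, every starting point and *every subsequence* of $\{S_k\}$ used in Stage 3.

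Indeed, under $A_6$ each subsequence has the same common fixed points as $\{S_k\}$ and again satisfies $A_6$, so Theorem 3.1 applies. Conversely, suppose $A_6$ fails at $x$, and let $\delta>0$ be the distance from $x$ to $\bigcap_iFix(S_i)$. Choose $k_1<k_2<\cdots$ with $\sum_j\|S_{k_j}(x)-x\|\le\delta/2$. Run the algorithm with $f=0$, $x^1=x$ and the mappings $S_{k_j}$. Then
$$\|x^{j+1}-x\|\le\|x^j-x\|+\|S_{k_j}(x)-x\|,$$
so all iterates remain at distance at least $\delta/2$ from $\Omega$.

For a family that does not satisfy $A_6$, Problem (1.1) can still be solved by averaging the mappings. This device is due to Bruck [6]; see also [3].

**Corollary 3.4.** *Assume only $A_1$–$A_5$, and in Stage 3 replace $S_k$ by*
$$T_k=2^{-k}I+\sum_{i=1}^k2^{-i}S_i,$$
*where $I$ is the identity. Then $\{x^k\}$, $\{y^k\}$ and $\{w^k\}$ converge to one point $x^*\in\Omega$, and $x^*=\lim_kPr_\Omega(x^k)$.*

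**Proof.** Each $T_k$ is a nonexpansive mapping of $C$ into itself that fixes all common fixed points of the $S_i$. Take $p\in\Omega$ and $x\in C$. Expanding $\|S_i(x)-p\|^2\le\|x-p\|^2$ gives $\|S_i(x)-x\|^2\le2\langle x-S_i(x),x-p\rangle$. Hence
$$\sum_{i=1}^k2^{-i}\|S_i(x)-x\|^2\le2\langle x-T_k(x),x-p\rangle.$$
If $\liminf_k\|T_k(x)-x\|=0$, then $S_i(x)=x$ for all $i$. Thus $\{T_k\}$ has the same common fixed points as $\{S_k\}$ and satisfies $A_6$. Theorem 3.1 now applies. ∎

## 4 Application to Variational Inequalities

For $F:C\to\mathbb R^s$, let $Sol(F,C)$ be the set of $x\in C$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in C$. We call $F$ pseudomonotone when the bifunction $\langle F(x),y-x\rangle$ is pseudomonotone. The next result is Theorem 4.1 of [2] with $A_6$ added. Example 3.2, read with $F=0$, shows that some such addition is needed here too.

**Theorem 4.1.** *Let $F$ be continuous and pseudomonotone, let $\{S_k\}$ satisfy $A_5$ and $A_6$, and suppose that $\Omega=\bigcap_iFix(S_i)\cap Sol(F,C)$ is nonempty. With $x^1$ and the parameters as in Algorithm 2.1, set*
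$$y^k=Pr_C\Big(x^k-\frac1\beta F(x^k)\Big),\qquad r^k=x^k-y^k,\qquad z^k=x^k-\gamma^{m_k}r^k,$$
*where $m_k$ is the least positive integer $m$ with*
$$(1-\gamma^m)\langle F(x^k-\gamma^mr^k),r^k\rangle\ge\sigma\|r^k\|^2.$$
*Let $w^k$ be the projection of $x^k$ onto $\{x\in C:\langle F(z^k),x-z^k\rangle\le0\}$, and put $x^{k+1}=\alpha_kw^k+(1-\alpha_k)S_k(w^k)$. Then $\{x^k\}$, $\{y^k\}$ and $\{w^k\}$ converge to one point $x^*\in\Omega$, and $x^*=\lim_kPr_\Omega(x^k)$.*

**Proof.** This is Algorithm 2.1 for $f(x,y)=\langle F(x),y-x\rangle$ and $\partial_2f(x,x)=\{F(x)\}$. Assumptions $A_1$–$A_3$ are immediate, and $A_4$ holds because $F$ is bounded on bounded subsets of $C$. Apply Theorem 3.1. ∎

## References

[1] P.N. Anh and N.D. Hien, The extragradient-Armijo method for pseudomonotone equilibrium problems and strict pseudocontractions, Fixed Point Theory and Applications, 2012:82 (2012).

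[2] P.N. Anh and D.D. Thanh, Linesearch methods for equilibrium problems and an infinite family of nonexpansive mappings. Statements and numbering refer to the manuscript version.

[3] K. Aoyama, Y. Kimura, W. Takahashi and M. Toyoda, Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space, Nonlinear Analysis, 67 (2007), pp. 2350–2360.

[4] K. Aoyama, F. Kohsaka and W. Takahashi, Strongly relatively nonexpansive sequences in Banach spaces and applications, J. of Fixed Point Theory and Applications, 5 (2009), pp. 201–224.

[5] H.H. Bauschke and P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

[6] R.E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, Transactions of the American Mathematical Society, 179 (1973), pp. 251–262.

[7] L. Deng, R. Hu and Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022 (2020).

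[8] A.N. Iusem and B.F. Svaiter, A variant of Korpelevich's method for variational inequalities with a new search strategy, Optimization, 42 (1997), pp. 309–321.

[9] P.R. Johnstone and J. Eckstein, Projective splitting with forward steps only requires continuity, arXiv:1809.07180 (2018).

[10] G. Mastroeni, On auxiliary principle for equilibrium problems, in: Equilibrium Problems and Variational Models, Kluwer, 2003, pp. 289–298.

[11] T.D. Quoc, L.D. Muu and V.H. Nguyen, Extragradient algorithms extended to equilibrium problems, Optimization, 57 (2008), pp. 749–776.

[12] M.V. Solodov and B.F. Svaiter, A new projection method for variational inequality problems, SIAM J. on Control and Optimization, 37 (1999), pp. 765–776.
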